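\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\W}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gs}{\gamma^\star}
\newcommand{\gl}{\underline{\gamma}}
\newcommand{\gu}{\overline{\gamma}}
\newcommand{\rec}{\mathsf{r}}
\newcommand{\cE}{\mathcal{E}}

\title{Near-Minimal Regret under Relaxed Safety Constraints:\\ Linear versus Nonlinear Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret-optimal controllers for constrained linear systems are usually designed by optimizing over linear policies. We study how closely one can approach the minimal regret $\gs$ over \emph{all} safe causal policies, when the disturbance set and the safety constraints are polyhedral and symmetric about the origin. Given positive lower and upper bounds on $\gs$, we construct a deterministic nonlinear controller that solves polynomially many convex quadratic programs and has regret at most $(1+\varepsilon)\gs$. It meets the constraints relaxed by a factor $O(\varepsilon^{-1/2}\log^2(\mathcal N/\varepsilon))$, where $\mathcal N$ accounts for the number of inequalities, the aspect ratio of the disturbance set, and the ratio of the two bounds. Linear policies need a polynomial relaxation, which we determine for box disturbances, stagewise costs and constraints, and any fixed state dimension of at least two. To come within a non-integer factor $\Gamma>1$ of $\gs$ over a horizon $T$, they need a relaxation $\Theta(T^{1/(2\lfloor\Gamma\rfloor)})$ in the worst case. Finally, if no relaxation is allowed and constraints may couple different times, approximating $\gs$ within any factor is PSPACE-hard.
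\end{abstract}

\section{Introduction}
Regret-optimal control compares the cost of a causal controller with that of a clairvoyant one, and minimizes the worst-case gap per unit of disturbance energy. For unconstrained linear systems with quadratic costs, this problem reduces to $\mathcal H_\infty$ synthesis or to Nehari approximation \citep{goel,sabag}. These reductions give a complete answer, because no nonlinear policy improves on the best linear one \citep{sabag}.

Applications also impose hard constraints on states and inputs. \citet{martin} showed that the linear policy of least regret under robust polytopic constraints solves a semidefinite program (SDP); see also \citet{didier}. Later work has treated weighted regret criteria \citep{didier2} and receding horizon schemes that repeatedly optimize over linear policies \citep{martin2}. These results do not compare the regret achieved with the least regret that any safe policy can have.

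In the presence of constraints, linearity is a real restriction. Affine policies are optimal for a class of scalar minimax problems \citep{bip}, but they can be suboptimal in peak-to-peak control \citep{stoorvogel} and in two-stage robust optimization \citep{bg}. Approximation guarantees for piecewise affine policies are available for certain multistage robust linear programs \citep{thoma}, and unconstrained minimax problems give lower bounds on constrained performance \citep{summers}. Regret raises a further difficulty. Safety limits the response to the largest admissible disturbances, whereas the regret bound scales with the energy of each realization. A controller must reconcile the two requirements at every energy level.

In this paper, we compare tractable controllers with the minimal regret $\gs$ over all safe causal policies. We assume throughout that the disturbance set and the constraints are symmetric about the origin, and we prove three results.

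First, we construct a nonlinear policy with regret at most $(1+\varepsilon)\gs$ that meets the constraints up to a polylogarithmic factor, for each fixed $\varepsilon$ (Theorem~\ref{th:main}). Costs, constraints and disturbances may all be coupled across time. The policy needs positive lower and upper bounds on $\gs$, whose ratio enters only through its logarithm, as does the aspect ratio of the disturbance set. It solves polynomially many convex quadratic programs (QPs).

Second, we determine the worst-case performance of the SDP of \citet{martin} for box disturbances, stagewise data, and a fixed state dimension of at least two. For non-integer $\Gamma>1$, its value falls to $\Gamma\gs$ once the constraints are relaxed by a factor of order $T^{1/(2\lfloor\Gamma\rfloor)}$, and no smaller order suffices (Theorems~\ref{th:upper} and~\ref{th:lower}). The required relaxation is thus $\sqrt T$ for $1<\Gamma<2$, then $T^{1/4}$ for $2<\Gamma<3$, and so on.

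Third, when constraints may couple different times and no relaxation is allowed, it is PSPACE-hard to approximate $\gs$ within any factor, or to compute the first input of an approximately optimal policy (Theorem~\ref{th:hard}). This holds even if a safe linear policy is known.

Our controller optimizes against a pessimistic forecast, in the spirit of minimax certainty equivalence \citep{basar}. It only needs a forecast that is approximately stationary. As in defensive forecasting \citep{vovk}, stationarity removes the first-order effect of forecast revisions, so that they can be treated like martingale increments. We control their second-order effect with exponential penalties, an idea from online load balancing \citep{aspnes}. Other borrowed tools are credited where they are used.

\section{Problem Statement and Preliminaries}
We consider the known system
\begin{equation}\label{eq:sys}
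x_0=w_0,\qquad x_{t+1}=A_tx_t+B_tu_t+w_{t+1},
\end{equation}
with $x_t,w_t\in\R^n$ and $u_t\in\R^m$. The symbols $x,u,w$ denote the signals stacked over $t=0,\dots,T-1$, subscripts such as $w_{\le t}$ select blocks, and $\|\cdot\|$ is the Euclidean or spectral norm. The cost is $x^\top\mathcal Qx+u^\top\mathcal Ru$, with $\mathcal Q\succeq0$ and $\mathcal R\succ0$.

Write $x=\mathcal Fu+\mathcal Gw$ and $\mathcal P=\mathcal R+\mathcal F^\top\mathcal Q\mathcal F$. The clairvoyant input $u^\star(w)=-\mathcal P^{-1}\mathcal F^\top\mathcal Q\mathcal Gw$ minimizes the cost, and we denote the minimum by $w^\top\mathcal Cw$. Completing the square \citep{hassibi}, the excess cost of any other input is the positive semidefinite quadratic form
\[
\rho(u,w)=(u-u^\star(w))^\top\mathcal P\,(u-u^\star(w)).
\]

Disturbances belong to a compact symmetric polytope
\[
\W=\{w:|h_j^\top w|\le1,\ j=1,\dots,q\}.
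\]
We set $\chi=\sum_j\|h_j\|^2$ and fix a number $R\ge\max_{w\in\W}\|w\|$. Note that $\chi R^2\ge1$, and that one can take $\chi R^2=(nT)^2$ for the unit box. Safety is expressed through a vector $z=\mathcal H[x^\top\ u^\top]^\top\in\R^p$, which we regard as a linear function $z(u,w)$.

A \emph{policy} is any map $u=\pi(w)$ on $\W$ such that $u_t$ depends only on $w_{\le t}$, or equivalently on $x_0,\dots,x_t$. It is \emph{$K$-safe} if $\|z(\pi(w),w)\|_\infty\le K$ on $\W$, and \emph{safe} if it is $1$-safe. Its \emph{regret} is the least $\gamma\in[0,\infty]$ such that
\[
\rho(\pi(w),w)\le\gamma\|w\|^2\qquad\text{for all }w\in\W.
\]
We denote by $\gs$ the infimum of the regret over all safe policies.

\paragraph{Assumption 1} There is a safe policy with finite regret.

\medskip
Under this assumption, the infimum is attained by some policy $\pi^\star$. Indeed, a regret bound confines each $\pi(w)$ to a compact set, all requirements are closed under pointwise limits, and Tychonoff's theorem applies.

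Linear policies $u=\Phi w$ are equivalent to linear state feedback with memory \citep{goulart}. For them, our definition of regret coincides with that of \citet{martin}. Hence the least regret of a $K$-safe linear policy is the value of their SDP with the constraint bounds multiplied by $K$.

\section{Proposed Methodology}
We first extract from the unknown policy $\pi^\star$ a family of responses to forecast revisions. We then construct a controller that competes with these responses without computing them. Last, we bound what linear policies can achieve.

\subsection{Responses to Forecast Revisions}
\begin{lemma}\label{le:resp}
Let Assumption 1 hold, $0<\eta\le1/30$, and $c_0=4\ln(2q/\eta)$. Let $\tau_1<\dots<\tau_k$, let $d^s\in\R^{nT}$ vanish before time $\tau_s$, and put $v=\max_j\sum_s(h_j^\top d^s)^2$. There are inputs $e^s\in\R^{mT}$, with $e^s$ vanishing before time $\tau_s$, such that
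\[
\sum_s\rho(e^s,d^s)\le\frac{\gs}{1-\eta}\sum_s\|d^s\|^2,
\qquad
\sum_sz_i(e^s,d^s)^2\le c_0v\quad\text{for all }i.
\]
\end{lemma}
\begin{proof}
If $v=0$, every $d^s$ is zero and we take $e^s=0$. Otherwise, let $M=1+\sqrt{2\ln(2q/\eta)}$. By homogeneity, we may assume $v=M^{-2}$, so that $\pm d^s\in M^{-1}\W$.

Draw independent uniform signs $\xi_s$. Set $\theta_s=\xi_s$ if all partial sums $\sum_{r\le l}\xi_rd^r$ with $l<s$ lie in $(1-1/M)\W$, and set $\theta_s=0$ otherwise. Then $w=\sum_s\theta_sd^s$ always lies in $\W$. The $\theta_s$ are martingale differences, hence orthogonal. Hoeffding's maximal inequality and a union bound give
\[
\E\theta_s^2\ge1-2qe^{-(M-1)^2/2}=1-\eta.
\]

Define $e^s=\E[\theta_s\pi^\star(w)]/\E\theta_s^2$. Inputs before time $\tau_s$ depend only on $\xi_1,\dots,\xi_{s-1}$, so $e^s$ vanishes before $\tau_s$. Since also $d^s=\E[\theta_sw]/\E\theta_s^2$, Bessel's inequality shows that
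\[
(1-\eta)\sum_s\phi(e^s,d^s)\le\E\,\phi(\pi^\star(w),w)
\]
for every positive semidefinite quadratic form $\phi$. For $\phi=\rho$, the right side is at most $\gs\sum_s\|d^s\|^2$. For $\phi=z_i^2$, it is at most $1=M^2v$, and $M^2/(1-\eta)\le c_0$.
\end{proof}

\subsection{A Nonlinear Controller with Near-Minimal Regret}
The controller is given $\varepsilon\in(0,1]$ and numbers $0<\gl\le\gu$ with $\gs\le\gu$. Natural choices are the unconstrained minimal regret for $\gl$, if it is positive, and the value of the SDP for $\gu$, if it is feasible. With $\eta=\varepsilon/30$ and $c_0$ as in Lemma~\ref{le:resp}, define
\begin{gather*}
\delta=\frac{\eta}{2T^2},\qquad \alpha=\frac{\eta\gl}{\chi},\qquad \beta=\frac{\alpha}{16pc_0},\qquad N=\frac{2\gu R^2}{\alpha},\\
V=4+8\ln(1+N),\qquad \Delta=\sqrt{12c_0V/\eta},\qquad \bar k=\lceil\log_2(pN)\rceil.
\end{gather*}
We write $\gamma^+=(1+3\eta)\gamma$. To handle both signs of each constraint, we set $z_{p+i}=-z_i$ in this subsection.

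\paragraph{Records and moves.} A \emph{record} consists of an input plan $\hat u$, a forecast $\hat w\in\W$, and two penalty functions. The first is $F(u,w)=\sum_{i=1}^{2p}F_i(u,w)$, where
\[
F_i=\beta\sum_{k=1}^{k_i}2^k(z_i-k\Delta)^2+\beta\sum_{k=k_i+1}^{\bar k}2^k\max\{z_i-k\Delta,0\}^2
\]
for counters $k_i\in\{0,\dots,\bar k\}$. The second, $G(w)$, is a nonnegative combination of terms $(h_j^\top(w-c))^2$ with centers $c\in\W$. We let $b_j$ be the total weight of the terms with index $j$, and $S=\sum_jb_j$.

The \emph{initial record} has $\hat u=0$, $\hat w=0$, all $k_i=0$, and $G=0$. Every other record is obtained from it by moves. A \emph{$\tau$-move} to a forecast $w'=\hat w+d\in\W$, where $d$ vanishes before time $\tau$, has three steps.
\begin{enumerate}
\item Let $u'$ minimize $(\rho+F)(u,w')$ subject to $u_{<\tau}=\hat u_{<\tau}$. The new plan and forecast are $(u',w')$.
\item For each $i$, raise $k_i$ to the largest $k\le\bar k$ with $z_i(u',w')\ge k\Delta$, if there is such a $k>k_i$.
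\item For each $j$, add to $G$ the term $(h_j^\top(w-w'))^2$ with weight $(\alpha+b_j)(h_j^\top d)^2/6$.
\end{enumerate}
Step 1 is a convex QP. Steps 2 and 3 change neither the values nor the gradients of $F$ and $G$ at $(u',w')$.

Step 2 makes a penalty two-sided once its threshold has been reached. It plays the role of the running maximum in pathwise proofs of Doob's inequality \citep{acciaio}. Step 3 discourages repeated revisions in the same direction, using adaptive proximal terms as in \citet{mcmahan}.

Since $0\le G\le4S$ on $\W$, the \emph{value} of a record satisfies
\begin{equation}\label{eq:value}
\cE:=\rho+F-G+5S\ \ge\ \rho+F+S,
\end{equation}
where all functions are evaluated at $(\hat u,\hat w)$. The record is \emph{$\gamma$-good} if $\cE\le\gamma\|\hat w\|^2$. We also define
\[
\Psi_\gamma=\rho+F-G-\gamma\|w\|^2,\qquad B_\gamma(d)=\gamma\|d\|^2+\sum_jb_j(h_j^\top d)^2 .
\]
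The record is \emph{$(\gamma,\tau)$-stationary} if, at $(\hat u,\hat w)$, the gradient of $\Psi_\gamma$ in $u_{\ge\tau}$ is zero and
\begin{equation}\label{eq:stat}
\nabla_w\Psi_\gamma^\top d\le\eta B_\gamma(d)+\delta\gamma\|\hat w\|^2
\quad\text{whenever }\hat w+d\in\W\text{ and }d_{<\tau}=0.
\end{equation}
The initial record is good and stationary for all parameters.

The next lemma is the core of the analysis. Its last move is arbitrary, so it covers every way in which the next disturbance may contradict the forecast.

\begin{lemma}\label{le:chain}
Let Assumption 1 hold.
\begin{enumerate}
\item[(a)] Every $2\gu$-good record satisfies $\|z(\hat u,\hat w)\|_\infty<\bar k\Delta$.
\item[(b)] Let $\gamma\ge\gl$ and $(1-5\eta)\gamma\ge\gs$. Let $\rec^s$ be obtained from $\rec^{s-1}$ by a $\tau_s$-move, where $0\le\tau_1<\dots<\tau_l\le T-1$. Suppose that $\rec^0$ is $\gamma$-good, that each $\rec^{s-1}$ is $(\gamma,\tau_s)$-stationary, and that $\rec^{l-1}$ is $2\gu$-good. Then $\rec^l$ is $\gamma^+$-good.
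\end{enumerate}
\end{lemma}
\begin{proof}
If $k_i\ge2$, minimizing the terms $k=k_i-1$ and $k=k_i$ of $F_i$ over $z_i$ gives
\begin{equation}\label{eq:floor}
F_i\ge\beta2^{k_i}\Delta^2/3\qquad\text{everywhere}.
\end{equation}
By \eqref{eq:value}, a $2\gu$-good record has $F+S\le\alpha N$. If some $k_i$ were equal to $\bar k$, then \eqref{eq:floor} would give $F\ge\alpha2^{\bar k}V/(4p\eta)>\alpha N$. Thus all $k_i<\bar k$, and step 2 implies (a).

For (b), let $\hat w^s$ and $\cE^s$ be the forecast and value of $\rec^s$. Put $d^s=\hat w^s-\hat w^{s-1}$ and $D=\sum_s\|d^s\|^2$. A move multiplies $\alpha+b_j$ by $1+(h_j^\top d)^2/6$, which is at least $\exp((h_j^\top d)^2/8)$ because $|h_j^\top d|\le2$. We have $b_j\le\alpha N$ in $\rec^{l-1}$, and the last move contributes at most $4$. Therefore
\[
v:=\max_j\sum_s(h_j^\top d^s)^2\le\min\{V,\chi D\}.
\]
Take the inputs $e^s$ from Lemma~\ref{le:resp} and put $\zeta_i^s=z_i(e^s,d^s)$. Then $|\zeta_i^s|\le\sqrt{c_0V}\le\Delta$.

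Consider move $s$, and let $\hat u$, $F$, $G$ and $k_i$ be those of $\rec^{s-1}$. By step 1, the new value of $\Psi_\gamma$ is at most $\Psi_\gamma(\hat u+e^s,\hat w^{s-1}+d^s)$. We expand this quantity around $(\hat u,\hat w^{s-1})$. By step 2 and $|\zeta_i^s|\le\Delta$, the terms of $F_i$ with $k\ge k_i+2$ vanish along the segment. Hence $F_i$ exceeds its linear approximation by at most $4\beta2^{k_i}(\zeta_i^s)^2$. Using stationarity, the increase of $\Psi_\gamma$ is at most
\[
\delta\gamma\|\hat w^{s-1}\|^2+\rho(e^s,d^s)+\sum_i4\beta2^{k_i}(\zeta_i^s)^2-(1-\eta)B_\gamma(d^s).
\]
Let $\sigma$ be the increase of $S$ in this move. Since $\alpha\chi\le\eta\gamma$, step 3 gives $B_\gamma(d^s)\ge(1-\eta)\gamma\|d^s\|^2+6\sigma$. It follows that
\[
(1-\eta)B_\gamma(d^s)\ge(1-2\eta)\gamma\|d^s\|^2+5\sigma.
\]

The quantity $\Psi_\gamma+5S=\cE-\gamma\|\hat w\|^2$ is nonpositive for $\rec^0$, and the counters never decrease. Summing over $s$, with $k_i$ now taken from $\rec^l$, we obtain
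\begin{equation}\label{eq:sum}
\cE^l-\gamma\|\hat w^l\|^2\le\delta\gamma\sum_{s<l}\|\hat w^s\|^2+\Big(\frac{\gs}{1-\eta}-(1-2\eta)\gamma\Big)D+c_0v\sum_i4\beta2^{k_i}.
\end{equation}
Since $\|\hat w^s\|^2\le2\|\hat w^l\|^2+2TD$, the first term on the right is at most $\eta\gamma(\|\hat w^l\|^2+D)$. By \eqref{eq:floor}, we have $4\beta2^{k_i}\le8\beta+12F_i/\Delta^2$ for every value of $k_i$. The last term is thus at most $\alpha v+\eta F\le\eta\gamma D+\eta\cE^l$.

After these substitutions, the coefficient of $D$ in \eqref{eq:sum} is $\gs/(1-\eta)-(1-4\eta)\gamma\le0$. We conclude that $(1-\eta)\cE^l\le(1+\eta)\gamma\|\hat w^l\|^2$, which implies (b).
\end{proof}

\paragraph{Finding a stationary record.} At time $t$, let $\W_t$ be the set of elements of $\W$ that agree with the observed disturbances $w_{\le t}$. The routine $\textsc{Ascent}(\rec,\tau,\gamma',\gamma)$, used with $\tau\in\{t,t+1\}$ and $\gamma'\ge\gamma$, is a convex--concave procedure \citep{yuille}. It starts at the minimum-norm point $w'$ of $\W_t$ and repeats the following steps.
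\begin{enumerate}
\item[(i)] Form a trial record by the $\tau$-move from $\rec$ to $w'$, and let $u'$ be its plan. If it is not $\gamma^+$-good, \emph{abort}.
\item[(ii)] Using the penalties of $\rec$, solve the QP
\[
\operatorname{gap}=\max\{\nabla_w\Psi_{\gamma'}(u',w')^\top d-B_{\gamma'}(d)\ :\ w'+d\in\W_t\}.
\]
If $\operatorname{gap}\le\eta\delta\gamma'\|w'\|^2$, return the trial record. Otherwise, discard it and add the maximizer to $w'$.
\end{enumerate}
A returned record is $(\gamma',t+1)$-stationary. The condition on the inputs follows from step 1 of the move. To obtain \eqref{eq:stat}, evaluate the objective in (ii) at $\eta d$, divide by $\eta$, and note that a move can only increase $B_{\gamma'}$.

\paragraph{The policy.} Since $\gs$ is unknown, we use the grid of levels $\gl(1+3\eta)^l$, $l\ge0$, ending at the first level $\gamma$ with $(1-5\eta)\gamma\ge\gu$. It has $J=O(\varepsilon^{-1}\log(2\gu/\gl))$ elements. The controller stores a current level $\gamma$ and one record $\rec_{\gamma'}$ for each level $\gamma'\ge\gamma$. At the start, $\gamma=\gl$ and all stored records are initial. At time $t$, it proceeds as follows.
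\begin{enumerate}
\item[(P1)] Compute $\rec=\textsc{Ascent}(\rec_\gamma,t,\gamma,\gamma)$.
\item[(P2)] If $t<T-1$, compute a backup $\textsc{Ascent}(\rec,t+1,\gamma',\gamma)$ for each level $\gamma'>\gamma$.
\item[(P3)] If any call aborts, discard these results, replace $\gamma$ by $\gamma^+$, and return to (P1). Otherwise, store $\rec$ and the backups at their levels, and apply the input that $\rec$ plans for time $t$.
\end{enumerate}
The backups ensure that the inputs already applied remain acceptable if the current level later proves too low.

\begin{theorem}\label{th:main}
Let Assumption 1 hold, $\varepsilon\in(0,1]$, $0<\gl\le\gu$ and $\gs\le\gu$. The policy (P1)--(P3) is well defined on $\W$, has regret at most $(1+\varepsilon)\max\{\gs,\gl\}$, and is $K$-safe for
\[
K=\bar k\Delta=O\big(\varepsilon^{-1/2}\log^2(\mathcal N/\varepsilon)\big),\qquad \mathcal N=2pq\,\chi R^2\,\gu/\gl .
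\]
Over the horizon, it solves $O\big((T+J)J\,T^2\varepsilon^{-2}\log(eR/r)\big)$ convex QPs with polynomially many variables and constraints. Here $r$ is the norm of the first nonzero block of $w$, with $r=R$ if $w=0$. The implied constants are absolute.
\end{theorem}
\begin{proof}
By induction, at the start of time $t$ every stored record $\rec_{\gamma'}$ has the following properties. It agrees with the true inputs and disturbances before $t$. It is $(\gamma',t)$-stationary. It is initial or has passed the test in (i). Finally, it is reached from a $\gamma'$-good record by a possibly empty sequence of moves at increasing times before $t$, each of which starts from a record that is stationary for $\gamma'$ and the time of that move. For a backup the sequence is empty, because a backup is $\gamma^+$-good and $\gamma^+\le\gamma'$. For the current level, (P1) extends the sequence by one move.

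Since $(1+3\eta)^2/(1-5\eta)\le1+15\eta$, every level satisfies $\gamma^+\le2\gu$. All stored and returned records are therefore $2\gu$-good. If the current level satisfies $(1-5\eta)\gamma\ge\gs$, Lemma~\ref{le:chain}(b) applies to every trial record in (P1) and (P2), and no call aborts. The controller thus never passes the first such level, and at all times
\[
\gamma^+\le(1+15\eta)\max\{\gs,\gl\}.
\]

We next show that each call terminates. While $w_{\le t}=0$, all records are initial and each call returns in its first iteration. Otherwise, $\|w'\|\ge r$ on $\W_t$. Let $\psi(w')$ be the value of $\Psi_{\gamma'}$ at the trial record. The minimum in step 1 of a move is convex in $w'$ and has $\nabla_w(\rho+F)(u',w')$ as a subgradient. Hence each update of $w'$ increases $\psi$ by at least $\operatorname{gap}>\eta\delta\gamma'\|w'\|^2$.

If the trial record passes the test, then \eqref{eq:value} and $G\le4S$ give $|\psi(w')|\le6\gamma'\|w'\|^2\le6\gamma'R^2$. Each increase is therefore at least $(\eta\delta/6)\max\{|\psi|,6\gamma'r^2\}$, so the call ends after $O((\eta\delta)^{-1}\log(eR/r))$ iterations. There are at most $(T+J)J$ calls, which gives the stated count.

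Finally, $\W_{T-1}=\{w\}$, so the last record computed in (P1) contains the true trajectory $(u,w)$. It is $\gamma^+$-good. The regret bound follows from $\rho\le\cE$, and $K$-safety follows from Lemma~\ref{le:chain}(a).
\end{proof}

The factor $K$ does not depend on the entries of $\mathcal H$, so the theorem can also be applied to $Kz$. Suppose that some $(1/K)$-safe policy has regret $\gamma\in[\gl,\gu]$. The resulting controller then satisfies the original constraints exactly and has regret at most $(1+\varepsilon)\gamma$.

\subsection{The Best Linear Controller}
We call a problem \emph{stagewise} if $\W=[-1,1]^{nT}$, the matrices $\mathcal Q$ and $\mathcal R$ are block diagonal in time, and each $z_i$ depends only on $(x_t,u_t)$ at one time $t=t(i)$. We also write $t(j)$ for the time of the $j$th scalar disturbance coordinate, and $w(j)$ for its value. For a set $I$ of coordinates, $\R^I$ denotes the disturbances supported on $I$.

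We need three lemmas. The first is a causal version of the Gaussian proof of the little Grothendieck theorem; see \citet{pisier}.

\begin{lemma}\label{le:lin}
For each $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Let $\phi$ be a positive semidefinite quadratic form and $\lambda>0$. Suppose that a policy satisfies $\phi(\pi(w),w)\le\|w\|^2+\lambda$ on $[-1,1]^I$. Then there are a linear policy $\Phi$ and weights $\nu_j\ge0$, with $\sum_j\nu_j\le c_\varepsilon\lambda$, such that
\[
\phi(\Phi w,w)\le\sum_{j\in I}(1+\varepsilon+\nu_j)w(j)^2\qquad\text{on }\R^I.
\]
\end{lemma}
\begin{proof}
Let $\xi$ be a standard Gaussian variable. By approximating $\xi$ with step functions and rescaling, we find a function $f$ with finitely many values in $[-1,1]$ such that $\kappa=\E[\xi f(\xi)]>0$ and $\E f(\xi)^2\le(1+\varepsilon)\kappa^2$. Put $c_\varepsilon=2/\kappa^2$.

Let $X_\Phi$ be the matrix of $w\mapsto\phi(\Phi w,w)$. The symmetric matrices that dominate some $X_\Phi$ form a convex set. If the claim fails, this set can be separated from the admissible diagonal matrices. We then obtain $\Sigma\succeq0$, with largest diagonal entry $1$, such that
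\begin{equation}\label{eq:sep}
\operatorname{tr}(\Sigma X_\Phi)\ge(1+\varepsilon)\operatorname{tr}\Sigma+c_\varepsilon\lambda\qquad\text{for every linear policy }\Phi.
\end{equation}

Let $g$ be a centered Gaussian vector with covariance $\Sigma$, and put $\sigma_j=\sqrt{\Sigma_{jj}}$. Set $w(j)=\sigma_jf(g_j/\sigma_j)$, with $w(j)=0$ if $\sigma_j=0$. Let $\mathsf P$ be the orthogonal projection in $L^2$ onto the span of the $g_j$. Gaussian regression residuals are independent of the regressors, so $\mathsf P$ maps a function of a subset of the $g_j$ into the span of that subset. Thus $\mathsf Pw=\kappa g$, and $\mathsf P\pi(w)=\kappa\Phi g$ for some causal $\Phi$. Since $\mathsf P$ is a contraction,
\[
\kappa^2\operatorname{tr}(\Sigma X_\Phi)\le\E\,\phi(\pi(w),w)\le(1+\varepsilon)\kappa^2\operatorname{tr}\Sigma+\lambda,
\]
which contradicts \eqref{eq:sep}.
\end{proof}

Consider a matrix $M$ whose rows and columns carry times, with $M_{ij}=0$ for $t(i)<t(j)$. We say that it has \emph{order at most $r$} if each submatrix $M^\tau=(M_{ij})_{t(i)\ge\tau\ge t(j)}$ has rank at most $r$. The second lemma uses the required-supply construction of dissipativity theory \citep{willems}.

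\begin{lemma}\label{le:order}
In a stagewise problem, let $\gamma>0$, $\mu_i\ge0$ and $\omega_j>0$. Suppose that some linear policy satisfies $\rho/\gamma+\sum_i\mu_iz_i^2\le\sum_j\omega_jw(j)^2$ on $\R^I$. Then the same inequality holds for a linear policy whose map $w\mapsto z$ has order at most $2n$.
\end{lemma}
\begin{proof}
Write \eqref{eq:sys} as $Ex-E'u=w$, where $E$ is block bidiagonal and $E'$ is block subdiagonal. If $\mathcal Q\succ0$, then $\mathcal C^{-1}=E\mathcal Q^{-1}E^\top+E'\mathcal R^{-1}E'^\top$ is block tridiagonal. By block inversion, each $\mathcal C_{>t,\le t}$ has rank at most $n$. This extends to $\mathcal Q\succeq0$ by continuity.

Factor $\mathcal C_{II}/\gamma+\operatorname{diag}(\omega)=U^\top U$ with $U$ lower triangular and invertible. Since $(U^\top U)_{>t,\le t}=U_{>t,>t}^\top U_{>t,\le t}$, each $U_{>t,\le t}$ has rank at most $n$. With $y=Uw$, the hypothesis reads
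\begin{equation}\label{eq:diss}
\sum_t\ell_t(x_t,u_t)\le\sum_t\|y_t\|^2
\end{equation}
for positive semidefinite quadratic forms $\ell_t$. The extended state $\xi_t=(x_t,U_{>t,\le t}w_{\le t})$ lies in a space of dimension at most $2n$. Both $\xi_{t+1}$ and $y_{t+1}$ are linear in $(\xi_t,u_t,w_{t+1})$.

Under the given policy, define $s_t(w_{\le t})=\sum_{k\le t}\|y_k\|^2-\sum_{k<t}\ell_k$. Continuing $w$ so that $y_{>t}=0$ shows that $s_t\ge\ell_t\ge0$. For each $\xi$ that this policy can reach at time $t$, let $V_t(\xi)$ be the minimum of $s_t$ subject to $\xi_t=\xi$. The minimum-norm minimizer is linear in $\xi$. Let $K_t\xi$ be the input that the policy applies at time $t$ on this minimizer.

Now use the feedback $u_t=K_t\xi_t$. Appending $w_{t+1}$ to the minimizer shows that $\xi_{t+1}$ is again reachable and that
\[
V_{t+1}(\xi_{t+1})\le V_t(\xi_t)-\ell_t+\|y_{t+1}\|^2.
\]
Moreover, $V_0(\xi_0)\le\|y_0\|^2$ and $\ell_{T-1}\le V_{T-1}(\xi_{T-1})$. Summing proves \eqref{eq:diss} for this feedback. Outputs from time $\tau$ onward depend on $w_{\le\tau}$ only through $\xi_\tau$, which gives the order bound.
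\end{proof}

The third lemma is a time-varying counterpart of the comparison between peak and energy gains of \citet{boyd}.

\begin{lemma}\label{le:abs}
If $M$ has order at most $r$, then $\sum_{i,j}a_i|M_{ij}|b_j\le8r\|M\|\|a\|\|b\|$ for all $a,b\ge0$.
\end{lemma}
\begin{proof}
Assume $\|a\|=\|b\|=1$. Put $c_\tau=\sum_{t(i)=\tau}a_i^2+\sum_{t(j)=\tau}b_j^2$, so that $\sum_\tau c_\tau=2$. For $t(i)\ge t(j)$, define
\[
X_{ij}=\frac{\operatorname{sign}(M_{ij})\,a_ib_j}{c_{t(j)}+\dots+c_{t(i)}},
\]
with $0/0=0$. Then
\[
\sum_{i,j}a_i|M_{ij}|b_j=\sum_\tau c_\tau\operatorname{tr}\big((X^\tau)^\top M^\tau\big)\le r\|M\|\sum_\tau c_\tau\|X^\tau\|.
\]
Fix $\tau$ with $c_\tau>0$. For $s\le\tau\le t$, put $P_t=c_\tau+\dots+c_t$ and $Q_s=c_s+\dots+c_\tau$. The $(t,s)$ block of $X^\tau$ has norm at most $\sqrt{c_tc_s}/\max\{P_t,Q_s\}$. This number is at most the matrix element of the kernel $1/\max\{P,Q\}$ between the normalized indicators of $(P_t-c_t,P_t]$ and $(Q_s-c_s,Q_s]$. On $L^2(0,\infty)$, this kernel is the sum of Hardy's averaging operator and its adjoint, each of norm $2$. Hence $\|X^\tau\|\le4$.
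\end{proof}

We now split the disturbance coordinates into groups and design one controller for each group. The device of setting aside coordinates with large weights comes from \citet{bt}.

\begin{theorem}\label{th:upper}
For every non-integer $\Gamma>1$ there is a constant $C_\Gamma$ with the following property. Every stagewise problem that satisfies Assumption 1 admits a linear policy that has regret at most $\Gamma\gs$ and is $K$-safe for
\[
K=C_\Gamma\,n\,(nT)^{1/(2\lfloor\Gamma\rfloor)}.
\]
\end{theorem}
\begin{proof}
If $\gs=0$, then $\pi^\star=u^\star$ is itself linear. Otherwise, let $L=\lfloor\Gamma\rfloor$ and define $\varepsilon>0$ by $(1+2\varepsilon)L=\Gamma$. The linear policies with regret at most $\Gamma\gs$ form a compact convex set. Such a policy, with output map $z=Zw$, is $K$-safe exactly when $\max_i\sum_j|Z_{ij}|\le K$. By the minimax theorem, it suffices to find, for each probability vector $\mu$, a policy in this set with $\sum_{i,j}\mu_i|Z_{ij}|\le K$.

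Let $I_0$ contain all $D=nT$ disturbance coordinates. Given a nonempty $I_k$ with $|I_k|\le D^{1-k/L}$, apply Lemmas~\ref{le:lin} and~\ref{le:order} on $I_k$ to $\pi^\star$, with
\[
\lambda=\varepsilon D^{1-(k+1)/L}/c_\varepsilon,\qquad \phi=\rho/\gs+\lambda\sum_i\mu_iz_i^2 .
\]
This gives weights $\nu_j$ and a linear policy $\Phi^k$ whose output map $Z^k$ has order at most $2n$. Set $I_{k+1}=\{j\in I_k:\nu_j>\varepsilon\}$. Then $|I_{k+1}|<D^{1-(k+1)/L}$, so the process ends after at most $L$ rounds. The sets $H_k=I_k\setminus I_{k+1}$ partition the coordinates, and
\begin{equation}\label{eq:group}
\phi(\Phi^kw,w)\le(1+2\varepsilon)\|w\|^2\qquad\text{on }\R^{H_k}.
\end{equation}

Let $w^k$ be the restriction of $w$ to $H_k$, and define $\Phi w=\sum_k\Phi^kw^k$. Since $\sqrt\rho$ is a seminorm, \eqref{eq:group} gives
\[
\rho(\Phi w,w)\le(1+2\varepsilon)\gs\Big(\sum_k\|w^k\|\Big)^2\le\Gamma\gs\|w\|^2.
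\]
By \eqref{eq:group} again, the matrix $(\sqrt{\mu_i}Z^k_{ij})_{i,\,j\in H_k}$ has norm at most $\sqrt{(1+2\varepsilon)/\lambda}$. Lemma~\ref{le:abs}, with $a_i=\sqrt{\mu_i}$ and $b_j=1$, yields
\[
\sum_i\sum_{j\in H_k}\mu_i|Z^k_{ij}|\le16n\sqrt{(1+2\varepsilon)|I_k|/\lambda}\le16n\sqrt{(1+2\varepsilon)c_\varepsilon/\varepsilon}\;D^{1/(2L)}.
\]
Summing over the at most $L$ groups completes the proof.
\end{proof}

\section{Lower Bounds}
We give two explicit families of problems. The first shows that linear policies cannot match Theorem~\ref{th:main}. The second shows that an efficient general method must allow some relaxation, unless $\mathrm P=\mathrm{PSPACE}$. Both families admit safe linear policies, as \citet{martin} assume.

\subsection{Linear Policies Need a Polynomial Relaxation}
\begin{theorem}\label{th:lower}
For every $\Gamma\ge1$ there is $c_\Gamma>0$ such that, for all large $T$, there is a stagewise problem with $n=2$ and $m=1$ that has the following properties. A safe linear policy exists, but every $K$-safe linear policy with $K\le c_\Gamma T^{1/(2\lfloor\Gamma\rfloor)}$ has regret greater than $\Gamma\gs$.
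\end{theorem}
\begin{proof}
Let $L=\lfloor\Gamma\rfloor$, and choose $\eta\in(0,1)$ so small that
\begin{equation}\label{eq:eta}
(L+1)(1-\eta)^2>\Gamma\big((1+2\eta)^2+\eta\big).
\end{equation}
Put $\Lambda=\lfloor(T/2)^{1/(2L)}\rfloor\ge2$, $\theta=2/(\eta\Lambda)$, and $\sigma_k=\Lambda^{L-k}$ for $k=0,\dots,L$. Starting at time $0$, place consecutive intervals of lengths $\sigma_0^2,\dots,\sigma_L^2$. Let $t_k\le T-2$ be the last time in interval $k$.

The first state sums the first disturbance component and is reset after each interval. Thus the mean $y_k\in[-1,1]$ of this component over interval $k$ is a linear function of $x_{t_k}$, and $\sum_k\sigma_k^2y_k^2\le\|w\|^2$. The second state is an integrator. It receives the second disturbance component and, at each time $t_k$, the input $M\sigma_ku_{t_k}$, where $M=\sqrt T/\eta$. The cost and the constraints are
\[
\big(x^{(2)}_{T-1}/M\big)^2+\eta\|u\|^2,\qquad z_k=(u_{t_k}-y_k)/\theta .
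\]
Note that $x^{(2)}_{T-1}/M$ differs from $\sum_k\sigma_ku_{t_k}$ by at most $\eta\|w\|$. The linear policy $u_{t_k}=y_k$ is safe.

Consider the safe policy that sets $u_{t_k}=y_k$ when $|y_k|>\theta$ and applies zero input otherwise. If $k$ is the first index with $|y_k|>\theta$, then
\[
\Big|\sum_j\sigma_ju_{t_j}\Big|\le\sigma_k|y_k|+2\sigma_k/\Lambda\le(1+\eta)\sigma_k|y_k|\le(1+\eta)\|w\|.
\]
If there is no such index, the sum is zero. Since $\|u\|\le\|w\|$ and $\rho$ is at most the cost, we obtain $\gs\le(1+2\eta)^2+\eta$.

Now let a linear policy be $K$-safe with $K\le\eta^2\Lambda/4$. Let $w^k$ equal $1/\sigma_k$ in the first component on interval $k$, and zero elsewhere. These vectors are orthonormal. On $w^k$, causality gives $u_{t_j}=0$ for $j<k$. Linearity and $\sigma_kw^k\in\W$ give $|u_{t_j}-y_j|\le K\theta/\sigma_k$ for $j\ge k$. Hence
\[
\sum_j\sigma_ju_{t_j}\ge1-2K\theta\ge1-\eta.
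\]
On $w=\sum_kw^k\in\W$, the clairvoyant cost is zero, $\|w\|^2=L+1$, and the policy pays at least $(L+1)^2(1-\eta)^2$. By \eqref{eq:eta}, its regret exceeds $\Gamma\gs$.
\end{proof}

Unused states can be added to this example. Theorems~\ref{th:upper} and~\ref{th:lower} therefore show that, for stagewise problems with fixed $n\ge2$ and fixed non-integer $\Gamma>1$, the worst-case relaxation needed by linear policies is $\Theta(T^{1/(2\lfloor\Gamma\rfloor)})$.

The example also explains the steps in the exponent. A linear policy must react to a weak, long disturbance with the same gain as to a strong one, and it pays about one unit of regret for each time scale. The nonlinear policy reacts only when the disturbance has enough energy to pay for all the shorter scales that follow.

\subsection{Exact Safety Is PSPACE-Hard}
Deciding the truth of a quantified Boolean formula is PSPACE-complete \citep{stockmeyer}. The usual reduction would let the controller choose the existential variables, but convex constraints cannot force such choices to be binary. Instead, we let the disturbance choose every variable and ask the controller to announce truth values, somewhat as in a refereed game \citep{feige}. Each announcement has a unique correct value, so fractional answers do not help.

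\begin{theorem}\label{th:hard}
Fix a rational $\Gamma\ge1$. Consider problems with rational data, $n=1$, $\W=[-1,1]^T$, constraints that may couple different times, and a given safe linear policy. It is PSPACE-hard to compute a number in $[\gs,\Gamma\gs]$. It is also PSPACE-hard to compute the input, at $x_0=1$, of any safe policy with regret at most $\Gamma\gs$.
\end{theorem}
\begin{proof}
Take a formula $\mathsf Q_1y_1\cdots\mathsf Q_ky_k\,C(y)$, where $C$ is a circuit with two-input gates. Let $T=k+1$ and $A_t=0$, $B_t=0$, so that $x_t=w_t$. We first fix $w_0=1$ and put $y_t=(1+w_t)/2$.

At time $t<k$, the inputs include numbers $v_t,v_t^0,v_t^1$. They represent the truth value of the remaining formula given $y_1,\dots,y_t$, and its values for $y_{t+1}=0$ and $y_{t+1}=1$. At time $k$, the inputs represent all gates of $C$, with output $v_k$. Let $D$ be the total number of these announcements.

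Put $\lambda_0(a)=a$ and $\lambda_1(a)=1-a$. We encode a gate $v=f(v',v'')$ by
\[
|v-f(a,b)|\le\lambda_a(v')+\lambda_b(v'')\qquad\text{for all }a,b\in\{0,1\}.
\]
We impose this for the gates of $C$. We also impose it for $v_t=v_t^0\vee v_t^1$ if $\mathsf Q_{t+1}=\exists$, and for $v_t=v_t^0\wedge v_t^1$ if $\mathsf Q_{t+1}=\forall$. Finally, we require
\[
|v_t^b-v_{t+1}|\le\lambda_b(y_{t+1})\quad(b=0,1),\qquad v_0\ge1.
\]

Write all these conditions as $\ell_i\ge0$, and multiply their constant terms by $w_0$ to make each $\ell_i$ linear. Then $|\ell_i|\le8$ when all variables lie in $[-1,1]$. Add an input $s$ at time $0$, and define the constraints and the cost by
\[
z_i=\ell_i/8+s-w_0,\qquad \text{cost}=s^2+\theta\|v\|^2,\qquad \theta=\frac{4^{-D-3}}{2\Gamma DT}.
\]
Here $v$ collects all other inputs, including unused ones added to keep $m$ constant. The clairvoyant cost is zero, and the linear policy $s=w_0$, $v=0$ is safe.

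Suppose that the formula is true. On vertices of $\W$ with $w_0=1$, announce truthfully and set $s=0$, so that $z_i\in[-1,0]$. Extend this policy to the other vertices as an odd function, and then to $\W$ by multilinear interpolation. This preserves causality and safety. Each announcement vanishes at $w=0$ and has partial derivatives bounded by $1$, so its magnitude is at most $\sqrt T\|w\|$. Hence
\begin{equation}\label{eq:true}
\Gamma\gs\le\Gamma\theta DT=4^{-D-3}/2.
\end{equation}

Suppose that the formula is false, and take any safe policy. For $w_0=1$, safety gives $\ell_i\ge-\sigma$, where $\sigma=8|s|$. List the announcements starting with the gates of $C$ in topological order, followed by $v_t^0,v_t^1,v_t$ for decreasing $t$. We claim that, on every Boolean history, the $r$th announcement is within $(2^r-1)\sigma$ of its correct value.

For a gate, use the inequality indexed by its correct inputs. The error is then at most $\sigma$ plus the sum of the two input errors. For $v_t^b$, consider a continuation with $y_{t+1}=b$. By causality, this does not change $v_t^b$, so its error is at most $\sigma$ plus that of $v_{t+1}$. This proves the claim by induction. As the correct value of $v_0$ is zero, we obtain $1-\sigma\le v_0\le(2^D-1)\sigma$, and so $s^2\ge4^{-D-3}$.

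The disturbance $w=(1,0,\dots,0)$ shows that the regret of any policy is at least its value of $s^2$ at $w_0=1$. Thus both $\gs$ and this $s^2$ are at least $4^{-D-3}$ for a false formula. For a true formula, \eqref{eq:true} bounds both $\Gamma\gs$ and the $s^2$ of any policy with regret at most $\Gamma\gs$ by half that number. Either computation in the statement therefore decides the formula.
\end{proof}

With $w_0=1$ and without $s$, the same construction proves that deciding quantified linear programs with interval-bounded universal variables is PSPACE-hard. To our knowledge, the best earlier lower bound for that problem was coNP-hardness \citep{subramani}.

\section{Conclusion}
We have compared tractable controllers with the best of all safe causal policies, for symmetric polyhedral constraints and disturbance sets. With exact safety and constraints coupled across time, approximating the minimal regret is PSPACE-hard. Given positive bounds on this regret, a nonlinear controller based on quadratic programming comes within any fixed factor $1+\varepsilon$ of it, under a relaxation that is polylogarithmic in the size and conditioning of the problem. Linear policies need a relaxation polynomial in the horizon, whose exponent we have determined for stagewise problems and non-integer regret factors.

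These results are theoretical. The constants in Theorem~\ref{th:main} are large, and its complexity bound counts exactly solved QPs rather than bit operations. It remains open whether a constant relaxation can be achieved efficiently, and how far the results extend to asymmetric sets and infinite horizons.

\end{document}
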